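\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Uball}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sys}{\mathcal F}
\newcommand{\Leb}{\mathcal L}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}(#1,#2)}
\newcommand{\exc}[2]{{\rm exc}(#1,#2)}
\newcommand{\incr}[2]{{\rm inc}(#1;#2)}
\newcommand{\slo}[2]{{\rm sl}(#1;#2)}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}

\begin{document}

\title{On the Helly number of metric $C$-increase:\\
exact values without convexity, with applications to optimization}
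\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of generalized equations $F_t(x)\subseteq C_t$ on $\R^n$ is
metrically increasing when one displacement of $x$ improves all of its members
at a linear rate. This paper determines how many members must be examined at a
time to find the exact bound of increase of the whole system. For locally
Lipschitz mappings the number is $n+1$, as in Helly's theorem, although no
convexity or differentiability is required of the mappings. For mappings that
are H\"older continuous with exponent $\gamma<1$, it is $n+1$ if $n\le2$ and
exactly $\lceil n/\gamma\rceil$ if $n\ge3$. For continuous mappings it is finite
only if $n\le2$, and for lower semicontinuous mappings only if $n=1$. The
consequences include error bounds for infinite systems, a reduction of
arbitrary ordering cones to intersections of $n+1$ half-spaces, and a
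Carath\'eodory theorem for the limiting subdifferential of a Lagrangian.
\end{abstract}


\section{Introduction}

In convex optimization, a problem with $n$ variables is governed by about $n$
of its constraints, however many there are. This principle comes from Helly's
theorem, and it is normally lost together with convexity: without convexity,
the solvability of small subsystems says nothing about the solvability of a
system. The purpose of this paper is to show that the principle survives for a
regularity property, and to find precisely how far it survives.

The property was introduced by Uderzo \cite{Uder19} in the study of generalized
equations $F(x)\subseteq C$. Here $F$ is a set-valued mapping into a normed
space and $C$ is a closed, convex cone. The mapping $F$ is \emph{metrically
$C$-increasing} if, for some $a>1$, each ball $\ball{x}{r}$ contains a point $u$
such that
$$
  \ball{F(u)}{ar}\subseteq\ball{F(x)+C}{r}.
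$$
The supremum of such constants $a$ is the \emph{exact bound of metric
$C$-increase}. It controls the error bounds and penalty parameters of
\cite{Uder19}. The property has since been used in optimality conditions,
stability estimates, implicit function theorems and marginal analysis
\cite{Uder18,Uder20,Uder24a,Uder24b}.

Constraints usually come in systems,
$$
  \hbox{find $x\in\R^n$ such that $F_t(x)\subseteq C_t$ for every $t\in T$.}
  \leqno({\rm SGE})
$$
Metric increase then asks for one point $u$ that serves all indices $t$. So
the following question arises.

\begin{quote}
\emph{Is there a number $k$, independent of $T$, such that the exact bound of
increase of a system equals the infimum of the exact bounds of its subsystems
with at most $k$ members?}
\end{quote}

\noindent The least $k$ that works for a class of mappings will be called the
\emph{Helly number} of that class.

\begin{example}
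(i) For a semi-infinite system of inequalities $h_t(x)\le b_t$, metric increase
means that all the functions $h_t$ can be decreased together at a linear rate.
This is openness at a linear rate with respect to uniform perturbations of the
right-hand side. The question is whether its modulus is determined by
subsystems of bounded size.

(ii) In multicriteria optimization, the same property is a quantitative way of
saying that there are no local weak Pareto minima. The question is how many
criteria are needed to reveal a Pareto critical point.

(iii) A single inclusion $F(x)\subseteq C$ is itself a system, with one member
for each half-space supporting $C$. Here the question is whether the exact
bound can be computed from polyhedral cones with few facets.
\end{example}

The main result gives the Helly number in every dimension for each of the
following classes. The range spaces and the cones are arbitrary, and the values
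of the mappings need be neither convex nor bounded.

\begin{equation}\label{table}
\begin{array}{l|ccc}
 \hbox{class of the mappings $F_t$} & n=1 & n=2 & n\ge3\\ \hline
 \hbox{locally Lipschitz} & 2 & 3 & n+1\\
 \hbox{locally $\gamma$-H\"older, $0<\gamma<1$} & 2 & 3 & \lceil n/\gamma\rceil\\
 \hbox{continuous} & 2 & 3 & \infty\\
 \hbox{lower semicontinuous} & 2 & \infty & \infty
\end{array}
\end{equation}

The closest earlier results rest on convexity or on linearization. Helly's
theorem reduces convex and quasiconvex semi-infinite programs to finite ones
\cite{Levi69,BeBeRo79,Borw81}. It also bounds the number of criteria needed to
decide weak Pareto optimality under similar assumptions \cite{EhrNic02}. The
modulus of metric regularity of linear and smooth semi-infinite systems was
computed in \cite{CDLP05}. For smooth inequalities the number $n+1$ comes from
Carath\'eodory's theorem applied to the gradients. In the nonsmooth setting,
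Kruger and L\'opez \cite{KruLop12} study the regularity of infinite collections
of sets through finite subcollections, with no bound on their size in terms of
the dimension. Topological Helly theorems \cite{GPPTW17} replace convexity by
bounds on the homology of intersections, and no such bounds are available here.

Linearization at a point cannot give (\ref{table}), because the pointwise
statement is false even for Lipschitz functions in the plane (Example
\ref{ex:pointwise}). The approach taken here is to show that a minimal
obstruction to increase has a Pareto front of full dimension. In the Lipschitz
case this is excluded by counting dimensions, much as one counts active
constraints in generic programs \cite{SpiRoc79}. In the plane it is excluded
by the nonplanarity of $K_{3,3}$; the use of non-embeddability to bound Helly
numbers is familiar from \cite{GPPTW17}. When $\gamma<1$ and $n/\gamma$ is an
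integer, counting dimensions is not enough. Indeed, H\"older mappings of
exponent $n/m$ from an $n$-cube onto an $m$-cube exist, as recently shown by
Badger and Palmer \cite{BadPal26} and by Shchepin \cite{Shch26}. Lemma
\ref{lem:null} shows that such mappings are incompatible with common descent.
The matching examples are built on a tree that accumulates on a Cantor set.

Section 2 contains two lemmas on the common descent of finitely many functions.
Section 3 defines the exact bound of a system and characterizes it in scalar
terms. Section 4 proves (\ref{table}), first the upper and then the lower
bounds. Section 5 gives applications to error bounds, ordering cones and
Lagrange multipliers.


\section{Technical preliminaries}

The domain space $\R^n$ carries an arbitrary norm $\|\cdot\|$. In any normed
space, $\Uball$ is the closed unit ball, $\ball{x}{r}=x+r\Uball$, and
$$
  \ball{S}{r}=\{y:\ \dist{y}{S}\le r\}=\cl(S+r\Uball).
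$$
In particular, $\ball{\ball{S}{r}}{r'}=\ball{S}{r+r'}$. The excess of $S$ over
$S'$ is $\exc{S}{S'}=\sup_{y\in S}\dist{y}{S'}$. The symbols $\bd S$ and $\#S$
denote boundary and cardinality, and $\Leb^n$ is Lebesgue measure. When $\R^N$
is the range of a family of real functions, it is ordered componentwise and
carries the maximum norm $|\cdot|$, and $\one=(1,\dots,1)$.

Set-valued mappings have nonempty closed values. Their continuity, H\"older
continuity and Lipschitz continuity refer to the Hausdorff distance. Each of
these properties implies lower semicontinuity (l.s.c.), which means that,
whenever $x_p\to x$, every $y\in F(x)$ is a limit of points $y_p\in F(x_p)$.

Let $V\subseteq\R^n$ be open and let $h=(h_1,\dots,h_N):V\to\R^N$. The
\emph{common slope} of $h$ at $x$ is
$$
  \slo{h}{x}=\limsup_{u\to x}
  \frac{\max\{0,\ \min_i\,[h_i(x)-h_i(u)]\}}{\|u-x\|}.
$$
For $N=1$ this is the strong slope. The family obtained from $h$ by deleting
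$h_j$ is denoted by $h_{-j}$.

The first lemma is a vector form of the decrease principle. Its proof is the
usual argument behind the variational principle of \cite{Ekel74}.

\begin{lemma}\label{lem:decr}
Let $h:V\to\R^N$ have l.s.c.\ components, let $D\subset V$ be a closed ball,
and let $x\in D$ and $\alpha>0$. Suppose that $\slo{h}{z}\ge\alpha$ for every
$z\in D$ with $h(z)\le h(x)$.

(i) There exists $u\in\bd D$ such that $h(u)\le h(x)-\alpha\|u-x\|\one$.

(ii) If $\ball{x}{\ell}\subseteq D$, there is a $1$-Lipschitz curve
$\zeta:[0,\ell]\to D$ such that $\zeta(0)=x$ and
$h(\zeta(s))\le h(x)-\alpha s\one$ for all $s\in[0,\ell]$.
\end{lemma}

\begin{proof}
(i) For $\beta\in(0,\alpha)$, the set
$K_\beta=\{z\in D:\ h(z)\le h(x)-\beta\|z-x\|\one\}$ is compact and contains
$x$. Let $z$ minimize $\sum_ih_i$ on it. If $z$ were interior to $D$, there
would be $z'\in D\setminus\{z\}$ with $h(z')\le h(z)-\beta\|z'-z\|\one$. This
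point would belong to $K_\beta$, contradicting minimality. So the nested
compact sets $K_\beta\cap\bd D$ are nonempty, and any point $u$ of their
intersection has the required property.

(ii) Given $p\in\N$, apply (i) successively on balls of radius $\ell/p$. This
gives points $x_0=x,x_1,\dots,x_p$ with $\|x_j-x_{j-1}\|=\ell/p$ and
$h(x_j)\le h(x)-\alpha(j\ell/p)\one$. Parametrize the polygonal line through
them by length. By the Arzel\`a--Ascoli theorem, a subsequence of these curves
converges uniformly as $p\to\infty$. The inequalities pass to the limit by
lower semicontinuity.
\end{proof}

The second lemma says that common descent prevents a mapping from filling
space at the critical H\"older exponent. The use of a density point is
suggested by the blow-up method of David and Semmes \cite{DavSem97}.

\begin{lemma}\label{lem:null}
Let $m>n$ and let $f:V\to\R^m$ be locally H\"older with exponent $\gamma=n/m$.
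If $\inf_{x\in V}\slo{f}{x}>0$, then $\Leb^m(f(D))=0$ for every closed ball
$D\subset V$.
\end{lemma}

\begin{proof}
Let $L$ be a H\"older constant of $f$ on $D$. Since $f$ is continuous and $D$
is compact, the measurable selection theorem gives a Borel mapping
$\xi:f(D)\to D$ with $f(\xi(y))=y$. Define a finite Borel measure on $\R^n$ by
$\nu(A)=\Leb^m(\xi^{-1}(A))$. From $\xi^{-1}(A)\subseteq f(A\cap D)$ one gets
$\nu(A)\le L^m({\rm diam}\,A)^n$. Hence $\nu$ is absolutely continuous with
respect to $\Leb^n$.

Suppose that $\Leb^m(f(D))>0$. Then the density of $\nu$ has a Lebesgue point
$z$, interior to $D$, at which it takes a value $\vartheta>0$. Fix $K\in\N$ and
let $\rho>0$ be so small that $\ball{z}{(K+1)\rho}\subseteq D$. Starting from
$x_0=z$, Lemma \ref{lem:decr}(i) yields points
$$
  x_j\in\bd\ball{z}{j\rho},\qquad f(x_j)\le f(x_{j-1}),\qquad j=1,\dots,K.
$$
The $K$ balls $\ball{x_j}{\rho/3}$ are disjoint and lie in
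$\ball{z}{(K+1)\rho}$. Their union $A_\rho$ therefore satisfies
\begin{equation}\label{eq:dens}
  \lim_{\rho\to0^+}\rho^{-n}\nu(A_\rho)=\vartheta K3^{-n}\Leb^n(\Uball).
\end{equation}
On the other hand, the polygonal line through $f(x_0),\dots,f(x_K)$ is monotone
in each coordinate. Its length is thus at most
$m|f(x_K)-f(x_0)|\le mL(K\rho)^\gamma$, and it is covered by at most
$mK^\gamma+1$ balls of radius $L\rho^\gamma$. The concentric balls of twice
that radius cover $f(A_\rho)$. As $\gamma m=n$, it follows that
$$
  \nu(A_\rho)\le(mK^\gamma+1)(4L)^m\rho^n.
$$
Since $\gamma<1$, this contradicts (\ref{eq:dens}) when $K$ is large.
\end{proof}


\section{Metrically increasing systems}

A \emph{system} is a nonempty family $\Sys=(F_t,C_t)_{t\in T}$, where
$F_t:\R^n\rightrightarrows\Y_t$ takes values in a real normed space and
$C_t\subseteq\Y_t$ is a closed, convex cone. For a nonempty $S\subseteq T$, the
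corresponding subsystem is denoted by $\Sys_S$. From now on, $U$ is a nonempty
open subset of $\R^n$.

\begin{definition}\label{def:inc}
The \emph{exact bound of metric increase} of $\Sys$ on $U$, denoted by
$\incr{\Sys}{U}$, is the supremum of the numbers $a\ge1$ with the following
property: every ball $\ball{x}{r}\subset U$, $r>0$, contains a point $u$ such
that
\begin{equation}\label{in:def}
  \ball{F_t(u)}{ar}\subseteq\ball{F_t(x)+C_t}{r},\quad\forall t\in T.
\end{equation}
The \emph{Helly number} of a class of mappings on $\R^n$ is the least $k\in\N$
such that
\begin{equation}\label{eq:helly}
  \incr{\Sys}{U}=\inf_{\#S\le k}\incr{\Sys_S}{U}
\end{equation}
for every $U$ and every system whose mappings belong to the class. If no such
$k$ exists, the Helly number is $\infty$.
\end{definition}

\begin{remark}\label{rem:local}
The value $a=1$ is always admissible, with $u=x$, so metric increase means
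$\incr{\Sys}{U}>1$. Let $T$ be finite, and let $F=\prod_tF_t$ and
$C=\prod_tC_t$, with the maximum norm on the product space. Then
$\incr{\Sys}{\R^n}$ is the global exact bound of metric $C$-increase of $F$ in
\cite[Definition 3.1]{Uder19}, taken to be $1$ when the property fails. The
local bound at $\bar x$ in that definition is the supremum of $\incr{\Sys}{U}$
over the neighbourhoods $U$ of $\bar x$. For finite systems, therefore,
(\ref{eq:helly}) implies the same formula for the local bounds.
\end{remark}

\begin{example}[Inequalities]\label{ex:scalar}
Let $h:\R^n\to\R^N$ have l.s.c.\ components. Set $F_i(x)=(-\infty,h_i(x)]$ and
$C_i=(-\infty,0]$. Each $F_i$ is l.s.c., and it is continuous, H\"older or
Lipschitz whenever $h_i$ is. Inclusion (\ref{in:def}) reads
$h(u)\le h(x)-(a-1)r\one$. By Lemma \ref{lem:decr}(i),
\begin{equation}\label{eq:scalar}
  \incr{\Sys}{U}=1+\inf_{x\in U}\slo{h}{x}.
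\end{equation}
In particular, take $h(x)=(x_1,\dots,x_n,-x_1-\dots-x_n)$. Its common slope
vanishes, while each $h_{-j}$ has a constant positive common slope. So all the
Helly numbers in (\ref{table}) are at least $n+1$.
\end{example}

\begin{example}[No Helly theorem at a single point]\label{ex:pointwise}
In the Euclidean plane, let $v_1,\dots,v_N$ be the vertices of a regular
$N$-gon inscribed in the unit circle, and let
$$
  h_i(x)=\langle v_i,x\rangle-\cos(\pi/N)\|x\|.
$$
Since $\max_ih_i\ge0$, one has $\slo{h}{0}=0$. Yet $\slo{h_{-j}}{0}>0$ for
every $j$, as one sees by moving in the direction $v_j$. Thus a failure of
increase at one point may be detected by small subsystems only at other points.
\end{example}

To pass from functions to set-valued mappings, put
$$
  \Phi_t(x)=\cl(F_t(x)+C_t),\qquad h_{t,y}(x)=-\dist{y}{\Phi_t(x)},
  \qquad t\in T,\ y\in\Y_t.
$$
If $F_t$ is l.s.c., so is $h_{t,y}$. Moreover, $|h_{t,y}(x)-h_{t,y}(x')|$ does
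not exceed the Hausdorff distance between $F_t(x)$ and $F_t(x')$. For a finite
nonempty set $J$ of pairs $(t,y)$, let $h_J=(h_{t,y})_{(t,y)\in J}$.

The next proposition shows that the enlargement on the right-hand side of
(\ref{in:def}) can be cancelled. For convex sets this would follow from
R{\aa}dstr\"om's cancellation law \cite{Rads52}. Here convexity is replaced by
the possibility of taking many small steps.

\begin{proposition}\label{pro:scal}
Suppose that every $F_t$ is l.s.c., and let $\alpha>0$. The following
assertions are equivalent:

(a) the property in Definition \ref{def:inc} holds with $a=1+\alpha$;

(b) every ball $\ball{x}{r}\subset U$ contains a point $u$ such that
$F_t(u)+\alpha r\Uball\subseteq\Phi_t(x)$ for all $t\in T$;

(c) $\slo{h_J}{x}\ge\alpha$ whenever $x\in U$ and all components of $h_J(x)$
are negative.
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). The right-hand side of (\ref{in:def}) is closed and stable
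under addition of $C_t$. So $F_t(u)$ may be replaced by $\Phi_t(u)$ on the
left. Fix $p\in\N$ and set $\epsilon=r/p$. Starting from $x_0=x$, choose
$x_{j+1}\in\ball{x_j}{\epsilon}$, $0\le j<p$, such that
$$
  \ball{\Phi_t(x_{j+1})}{\epsilon+\alpha\epsilon}\subseteq
  \ball{\Phi_t(x_j)}{\epsilon},\quad\forall t\in T.
$$
Enlarge both sides by $j\alpha\epsilon$ and chain the resulting inclusions.
The last point $u_p=x_p$ lies in $\ball{x}{r}$ and satisfies
$$
  \ball{\Phi_t(u_p)}{r/p+\alpha r}\subseteq\ball{\Phi_t(x)}{r/p},
  \quad\forall t\in T.
$$
Along a subsequence, $u_p\to u\in\ball{x}{r}$. Let $y\in F_t(u)$ and
$\|w\|\le\alpha r$. There are $y_p\in F_t(u_p)$ converging to $y$, and
$\dist{y_p+w}{\Phi_t(x)}\le r/p$. Hence $y+w\in\Phi_t(x)$.

(b)$\Rightarrow$(a). Add $r\Uball$ to both sides and take closures.

(b)$\Rightarrow$(c). The inclusion in (b) implies
$\Phi_t(u)+\alpha r\Uball\subseteq\Phi_t(x)$. Let $y\notin\Phi_t(x)$ and
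$z\in\Phi_t(u)$. Then $\|y-z\|>\alpha r$, and the point of the segment $[z,y]$
at distance $\alpha r$ from $z$ lies in $\Phi_t(x)$. Thus
$\dist{y}{\Phi_t(x)}\le\|y-z\|-\alpha r$. Taking the infimum over $z$, one
finds $h_J(u)\le h_J(x)-\alpha r\one$. In particular $u\ne x$, and (c) follows
by letting $r\to0^+$.

(c)$\Rightarrow$(b). For each pair $(t,y)$ with $y\notin\Phi_t(x)$, consider
the compact set
\begin{equation}\label{eq:Ety}
  E_{t,y}=\{u\in\bd\ball{x}{r}:\ h_{t,y}(u)\le h_{t,y}(x)-\alpha r\}.
\end{equation}
If there is no such pair, (b) is trivial. Otherwise, by (c) and Lemma
\ref{lem:decr}(i), any finitely many of these sets intersect. So all of them
contain a common point $u$. This point satisfies $\dist{y}{F_t(u)}>\alpha r$
whenever $y\notin\Phi_t(x)$, which gives (b).
\end{proof}


\section{Helly numbers}

\subsection{Upper bounds}

The first step is to describe a family that fails to have common descent while
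all of its proper subfamilies have it.

\begin{lemma}\label{lem:front}
Let $h:V\to\R^N$ be continuous, with $N\ge2$. Suppose that
$\slo{h_{-j}}{\cdot}\ge\alpha$ on $V$ for every $j$, and that
$\slo{h}{x_0}<\beta<\alpha$ at some $x_0\in V$. Set
$$
  g(x)=h(x)-h(x_0)+\beta\|x-x_0\|\one,\qquad\kappa=\alpha-\beta.
$$
Then $\slo{g_{-j}}{\cdot}\ge\kappa$ on $V$ for every $j$. Moreover, there are a
ball $D=\ball{x_0}{r}\subset V$, a number $\eta>0$ and a Lipschitz function
$\psi:\R^N\to\R$ such that, for each $y$ with $|y|<\eta$, some point
$z(y)\in\ball{x_0}{r/2}$ has the following properties:

(i) $g(z(y))=y+\psi(y)\one$;

(ii) no $x\in D$ satisfies $g_i(x)<g_i(z(y))$ for all $i$.
\end{lemma}

\begin{proof}
The estimate on the slopes holds because the added term is $\beta$-Lipschitz.
Since $\slo{h}{x_0}<\beta$, one can choose $D$ so that $\max_ig_i>0$ on
$D\setminus\{x_0\}$. The function
$$
  \psi(y)=\min_{x\in D}\max_i\,[g_i(x)-y_i]
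$$
is $1$-Lipschitz. Let $z(y)$ be any point attaining the minimum. Then (ii)
holds. Comparison with $x=x_0$ gives $\max_ig_i(z(y))\le2|y|$. Hence
$z(y)\to x_0$ as $y\to0$, and there is $\eta>0$ such that
$z(y)\in\ball{x_0}{r/2}$ for $|y|<\eta$.

Suppose that $g_j(z(y))-y_j<\psi(y)$ for such a $y$ and some $j$. By
continuity, this strict inequality persists near $z(y)$. Since
$\slo{g_{-j}}{z(y)}>0$, there are points of $D$ arbitrarily close to $z(y)$ at
which all the other components of $g$ are strictly smaller than at $z(y)$. This
contradicts minimality and proves (i).
\end{proof}

\begin{proposition}\label{pro:helly}
Let $h:V\to\R^N$, $k\in\N$ and $\alpha>0$. Suppose that either

(i) $n=2$, $h$ is continuous and $k=3$; or

(ii) $h$ is locally H\"older with exponent $\gamma\in(0,1]$ and
$k=\max\{n+1,\lceil n/\gamma\rceil\}$.

\noindent If every subfamily of at most $k$ components has common slope at
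least $\alpha$ at all points of $V$, then so does $h$.
\end{proposition}

\begin{proof}
Suppose not, and replace $h$ by a minimal subfamily whose common slope is less
than $\alpha$ somewhere in $V$. Then $N\ge k+1$ and Lemma \ref{lem:front}
applies. Its notation is used in both cases.

\emph{Case (i).} Here $N\ge4$. For $t\in(0,\eta)$, let $z_t=z(0,\dots,0,t)$.
By Lemma \ref{lem:front}(i),
$$
  g_1(z_t)=g_2(z_t)=g_3(z_t)=g_N(z_t)-t.
$$
So the points $z_t$ are distinct, and they lie outside the three disjoint open
sets
$$
  \Omega_j=\{x\in V:\ G_j(x)>0\},\qquad
  G_j=g_j-\max_{i\in\{1,2,3\}\setminus\{j\}}g_i,\qquad j=1,2,3.
$$
Lemma \ref{lem:decr}(ii), applied to $g_{-j}$, gives a curve
$\zeta_{t,j}:[0,r/2]\to D$ starting at $z_t$ such that
$$
  g_i(\zeta_{t,j}(s))\le g_i(z_t)-\kappa s,\quad\forall i\ne j.
$$
By Lemma \ref{lem:front}(ii), $g_j(\zeta_{t,j}(s))\ge g_j(z_t)$. Therefore
$G_j(\zeta_{t,j}(s))\ge\kappa s$. Apart from its initial point, the curve thus
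lies in one connected component of $\Omega_j$. That component meets the compact
set $\{x\in D:\ G_j(x)\ge\kappa r/2\}\subset\Omega_j$, and only finitely many
components do so. Since there are infinitely many values of $t$, three of them
give the same triple of components $W_j\subseteq\Omega_j$, $j=1,2,3$. Call the
corresponding points $p_1,p_2,p_3$.

Each $W_j$ is open and connected, and each $p_i$ is the initial point of a
curve that otherwise lies in $W_j$. Hence there is a simple arc from $p_1$ to
$p_2$ with interior in $W_j$. Join $p_3$ through $W_j$ to an interior point of
this arc, stop at the first intersection with the arc, and extract a simple arc
from the path so obtained. This produces a point of $W_j$ joined to
$p_1,p_2,p_3$ by three arcs that meet only at that point and lie in
$W_j\cup\{p_1,p_2,p_3\}$. As the sets $W_j$ are disjoint, the nine arcs form a
plane embedding of $K_{3,3}$, which is impossible.

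\emph{Case (ii).} Put $m=N-1\ge k$. Then $m>n$ and $n/m\le\gamma$. So each
$g_{-j}:V\to\R^m$ satisfies the hypotheses of Lemma \ref{lem:null}, and
\begin{equation}\label{eq:nullproj}
  \Leb^m(g_{-j}(D))=0,\qquad j=1,\dots,N.
\end{equation}
Identify $\R^m$ with $\{y\in\R^N:\ y_N=0\}$. On $W=\{y\in\R^m:\ |y|<\eta\}$,
consider the Lipschitz mapping $\Psi(y)=y+\psi(y)\one$. Since
$\Psi_i(y)-\Psi_N(y)=y_i$, its derivative has rank $m$ wherever it exists,
hence almost everywhere. Thus, for some $j$, the Jacobian determinant of
$\Psi_{-j}$ is nonzero on a set of positive measure. By the area formula,
$\Leb^m(\Psi_{-j}(W))>0$. But $\Psi(W)\subseteq g(D)$ by Lemma
\ref{lem:front}(i), in contradiction with (\ref{eq:nullproj}).
\end{proof}

\begin{theorem}[Helly theorem for metric increase]\label{thm:helly}
Given a system $\Sys$ on $\R^n$, suppose that one of the following holds:

(i) $n=1$, every $F_t$ is l.s.c., and $k=2$;

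(ii) $n=2$, every $F_t$ is continuous, and $k=3$;

(iii) every $F_t$ is locally H\"older with exponent $\gamma\in(0,1]$, and
$k=\max\{n+1,\lceil n/\gamma\rceil\}$.

\noindent Then, for every open set $U$,
$$
  \incr{\Sys}{U}=\inf_{\#S\le k}\incr{\Sys_S}{U}.
$$
\end{theorem}

\begin{proof}
The inequality $\le$ is evident, and equality is trivial if the infimum is $1$.
Let $\alpha>0$ be such that $1+\alpha$ is smaller than the infimum. Every
subsystem with at most $k$ members then satisfies assertions (a)--(c) of
Proposition \ref{pro:scal}. It suffices to verify (c) for $\Sys$. So fix
$x\in U$ and a finite set $J$ such that all components of $h_J(x)$ are
negative.

In case (i), let $\ball{x}{r}\subset U$. The sets $E_{t,y}$ in (\ref{eq:Ety}),
with $(t,y)\in J$, are nonempty and intersect pairwise, by (c) for the
subsystems and Lemma \ref{lem:decr}(i). Being subsets of the two-point set
$\bd\ball{x}{r}$, they have a common point. Letting $r\to0^+$ gives
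$\slo{h_J}{x}\ge\alpha$.

In cases (ii) and (iii), let $V$ be the open set of points of $U$ at which all
components of $h_J$ are negative. Any $k$ of these components involve at most
$k$ indices $t$, so their common slope is at least $\alpha$ on $V$. Since $h_J$
inherits continuity or H\"older continuity from the mappings $F_t$, Proposition
\ref{pro:helly} gives $\slo{h_J}{x}\ge\alpha$.
\end{proof}

Notice that $T$ is an arbitrary set and that the H\"older constants need not be
uniform in $t$.


\subsection{Lower bounds}

By (\ref{eq:scalar}), the Helly number of one of the classes in (\ref{table})
is at least $N$ as soon as there is $h:\R^n\to\R^N$ of that class such that
\begin{equation}\label{eq:obstr}
  \min_j\inf_{x\in\R^n}\slo{h_{-j}}{x}>0
  \qquad\hbox{and}\qquad
  \slo{h}{\bar x}=0\ \hbox{ for some }\bar x.
\end{equation}
These conditions do not depend on the norm of $\R^n$, which is Euclidean in
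this subsection.

\begin{example}[Lower semicontinuous functions]\label{ex:lsc}
Let $n\ge2$ and $N\ge2$, and let $R_1,\dots,R_N$ be distinct closed rays from
the origin. Define $h_i(x)=-\|x\|$ on $\bigcup_{j\ne i}R_j$, and
$h_i(x)=1-\|x\|$ elsewhere. These functions are l.s.c. At $x\ne0$ they all
decrease at rate $1$ in the outward radial direction. At the origin, $h_{-j}$
decreases at rate $1$ along $R_j$. However, $\max_ih_i(x)>0$ for
$0<\|x\|<1$, while $h(0)=0$. So (\ref{eq:obstr}) holds with $\bar x=0$.
\end{example}

H\"older continuous examples require more work.

\begin{theorem}[H\"older obstructions]\label{thm:ex}
Let $m>n\ge3$, $0<\gamma<n/m$ and $N=m+1$. There exist a locally
$\gamma$-H\"older mapping $h:\R^n\to\R^N$ and a point $\bar x$ such that:

(i) $\inf_{x\in\R^n}\slo{h_{-j}}{x}>0$ for every $j$;

(ii) $h(\bar x)=0$ and $\sum_ih_i\ge0$ in a neighbourhood of $\bar x$.

\noindent In particular, $h$ satisfies {\rm(\ref{eq:obstr})}.
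\end{theorem}

\begin{proof}
The mapping is first defined on a closed set made of a tree, a Cantor set and a
ray. All $N$ components decrease along the edges of the tree and along the ray,
and any $N-1$ of them can be decreased from each point of the Cantor set.

Fix $\theta\in(\gamma,n/m)$. The letter $c$ denotes positive constants that
depend only on $n,m,\gamma,\theta$ and may change from one occurrence to the
next.

\smallskip
\emph{Step 1: scales.} Let $E=\{y\in\R^N:\ \sum_iy_i=0\}$. For $k\ge0$, put
$$
  \epsilon_k=2^{-k^2},\qquad\sigma_k=\frac{k}{2m(k+1)},\qquad
  \tau_k=\frac{(\sigma_{k+1}-\sigma_k)\epsilon_{k+1}}{4}
        =\frac{\epsilon_{k+1}}{8m(k+1)(k+2)}.
$$
For $k\ge1$, let $\mathcal A_k$ be a maximal $\tau_k$-separated subset of the
ball $\{a\in E:\ |a|\le2\epsilon_k\}$ that contains $0$. Every point of this
ball is within $\tau_k$ of $\mathcal A_k$, and $\#\mathcal A_k$ is comparable to
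$(\epsilon_k/\tau_k)^m$. Set $b_k=\lceil(\#\mathcal A_k)^{1/n}\rceil$, and
define $\delta_k=1$ for $k\le0$ and $\delta_k=\delta_{k-1}/(3b_k)$ for $k\ge1$.
Since $\log_2(3b_k)=2mk/n+O(\log(k+1))$, one has
\begin{equation}\label{eq:scales}
  \frac{\delta_{k-1}}{\delta_k}\le2^{ck},\qquad
  \delta_k=2^{-(m/n)k^2+o(k^2)},\qquad
  \epsilon_k\le c\,\delta_k^\theta.
\end{equation}

\smallskip
\emph{Step 2: the values.} A \emph{word} of length $k\ge0$ is a sequence
$w=(a_1,\dots,a_k)$ with $a_j\in\mathcal A_j$ for all $j$, and
$|a_j|<\epsilon_j$ for $j<k$. A nonempty word is \emph{inner} if
$|a_k|<\epsilon_k$, and \emph{outer} otherwise. An \emph{infinite word} is an
infinite sequence with $a_j\in\mathcal A_j$ and $|a_j|<\epsilon_j$ for all $j$.
For a finite or infinite word, put
$$
  y_w=\sum_j\bigl(a_j+\sigma_j|a_j|\one\bigr).
$$
If $w$ and $w'$ have the same first $j-1$ letters, then
$|y_w-y_{w'}|\le c\,\epsilon_j$. Define $f_w=y_w+\tau_k\one$ for a word of
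finite length $k\ge1$, and $f_\varnothing=-2\cdot\one$.

Every word $w$ of finite length $k\ge1$ is now given a \emph{successor} $w^+$,
of length $k\pm1$, such that
\begin{equation}\label{in:drop}
  f_w-f_{w^+}\ge\tau_{k+1}\one.
\end{equation}
If $w$ is inner, let $w^+=(a_1,\dots,a_k,0)$. Then (\ref{in:drop}) holds because
$\tau_k\ge2\tau_{k+1}$. If $w$ is outer and $k=1$, let $w^+=\varnothing$. Then
(\ref{in:drop}) holds because $f_w\ge-\one$. If $w$ is outer and $k\ge2$, then
$|a_{k-1}+a_k|\le2\epsilon_{k-1}$. Choose $a\in\mathcal A_{k-1}$ within
$\tau_{k-1}$ of $a_{k-1}+a_k$, and let $w^+=(a_1,\dots,a_{k-2},a)$. From
$|a|\le|a_{k-1}|+|a_k|+\tau_{k-1}$ and $|a_k|\ge\epsilon_k$, each component of
$f_w-f_{w^+}$ is at least
$$
  (\sigma_k-\sigma_{k-1})|a_k|-3\tau_{k-1}\ge4\tau_{k-1}-3\tau_{k-1}
  \ge\tau_{k+1}.
$$

\smallskip
\emph{Step 3: cubes and polygonal lines.} To each word $w$ of length $k$ is
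assigned a closed cube $Q_w$ of side $\delta_k$, said to be of \emph{level} $k$.
Start with $Q_\varnothing=[0,1]^n$. If $w$ is empty or inner, of length $k-1$,
divide $Q_w$ into $b_k^n$ cells of side $3\delta_k$. Give a different cell to
each word $(w,a)$, $a\in\mathcal A_k$, and let $Q_{(w,a)}$ be the concentric
cube of side $\delta_k$. A cube of level $k\ge1$ is at distance at least
$\delta_k$ from the other cubes of that level and from the boundary of its
parent cube. The cubes of the initial parts of an infinite word $w$ shrink to a
point $z_w$; write $Q_w=\{z_w\}$ in this case. These points form a compact set
$P$.

For a finite word $w$, let $q_w$ be the corner of $Q_w$ with least coordinates.
If $w\ne\varnothing$, go from $q_w$ to the least corner of its cell, and then
along edges of cells to the least corner of the parent cube. This route takes
at most $n+1$ segments and misses the interiors of all cubes of the same level
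as $Q_w$. At most three such routes, possibly reversed, join $q_w$ to
$q_{w^+}$. For $w$ of length $k$, one thus obtains a polygonal line $\Gamma_w$
such that:
\begin{equation}\label{eq:route}
\begin{gathered}
 \hbox{$\Gamma_w$ lies in the cube of level $\max\{k-2,0\}$ containing $Q_w$;}\\
 \hbox{$\Gamma_w$ is at distance at least $\delta_{k+2}$ from all cubes of
 level $k+2$.}
\end{gathered}
\end{equation}
The second property holds because $\Gamma_w$ misses the interiors of all cubes
of level $k+1$.

By repeating vertices, assume that $\Gamma_w$ has exactly $M=3(n+1)$ segments.
Its $M-1$ intermediate vertices are regarded as distinct from all other
vertices, even if their positions coincide. These vertices, the vertex $q_w$
and the segments of $\Gamma_w$ are given level $k$. So the endpoints of a
segment of level $k$ have levels between $k-1$ and $k+1$.

\smallskip
\emph{Step 4: general position.} This is where $n\ge3$ is essential. Keep
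$q_\varnothing=0$ fixed, and move the other vertices one at a time, in order of
nondecreasing level. A vertex $p$ of level $l$ is moved by at most
$\delta_{l+3}/4$, according to the following rule.

Consider the vertices already placed that have level at least $l-5$ and lie
within $4n\delta_{l-6}$ of the original position of $p$. Each of them is within
$c\,\delta_{l-7}$ of the cube of its word. Cubes of the same level are disjoint,
so a volume count bounds the number of these vertices by
$c(\delta_{l-7}/\delta_l)^n\le2^{cl}$. The affine hull of at most three points
lies in a hyperplane. Its $\rho$-neighbourhood therefore occupies a fraction at
most $c\rho/\delta_{l+3}$ of the ball available for $p$. Hence $p$ can be placed
at distance at least $2^{-cl}\delta_l$ from the affine hull of any one, two or
three of the vertices considered.

From now on $q_w$, $\Gamma_w$ and the segments refer to the new positions. The
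claim is that there is a constant $c_0$ for which the following holds, with
$\lambda_k=2^{c_0k}$.

\begin{quote}
(S) Let $x$ lie on a segment $e$ of level $k$. Then
$\dist{x}{P}\ge\delta_k/\lambda_k$. Let $x'$ lie on a segment $e'$ of level
$k'\ge k$, with $\|x-x'\|<\delta_k/\lambda_k$. Then both segments have length at
least $\delta_k/\lambda_k$, and either $e=e'$, or they share a vertex $p$ and
$\|x-p\|+\|x'-p\|\le\lambda_k\|x-x'\|$.
\end{quote}

Indeed, segments of level at least $k$ have moved by at most $\delta_{k+2}/4$.
The set $P$ and the original segments of level at least $k+4$ lie in cubes of
level $k+2$. By (\ref{eq:route}), $P$ and the moved segments of level at least
$k+4$ are at distance at least $\delta_{k+2}/2\ge2^{-ck}\delta_k$ from $e$.

It remains to treat $k'\le k+3$ and $\|x-x'\|<\delta_k$. The endpoints of $e$
and $e'$ are then two, three or four vertices, with levels between $k-1$ and
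$k+4$ and mutual distances at most $(2\sqrt n+3)\delta_{k-2}$. When each of them
was placed, those preceding it were therefore among the vertices considered by
the rule. List them as $p_0,\dots,p_d$, $d\le3$, in order of placement. In the
orthonormal basis given by the Gram--Schmidt process, the vectors
$(p_i-p_0)/\delta_k$ form a triangular matrix. Its entries are at most $2^{ck}$
in absolute value, and its diagonal entries are at least $2^{-ck}$. Thus the
simplex with vertices $p_0,\dots,p_d$ is the image of the standard $d$-simplex,
scaled by $\delta_k$, under an affine mapping with bi-Lipschitz constant
$2^{ck}$. In the standard simplex, the lengths of edges, the distances between
disjoint edges and the angles between adjacent edges are bounded below. This
proves (S) for large $c_0$.

\smallskip
\emph{Step 5: H\"older continuity.} Let $Z_0=P\cup\bigcup_w\Gamma_w$. There are
finitely many segments of level $k$, and they lie within $c\,\delta_{k-2}$ of
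$P$. So $Z_0$ is compact. Define $f:Z_0\to\R^N$ by $f(z_w)=y_w$ and
$f(q_w)=f_w$, and let $f$ be affine on each segment of $\Gamma_w$, with
increment $(f_{w^+}-f_w)/M$. By (S), segments miss $P$ and meet only at shared
vertices, so $f$ is well defined.

Let $x,x'\in Z_0$ belong to words $w,w'$ of lengths $k\le k'\le\infty$. This
means $x\in\Gamma_w$ or $x=z_w$, and likewise for $x'$. With the convention
$\epsilon_\infty=\delta_\infty=0$, one has
$$
  |f(x)-y_w|\le c\,\epsilon_{k-1},\qquad\dist{x}{Q_w}\le c\,\delta_{k-2},
$$
and the same bounds hold for $x'$ and $w'$. If $w$ is an initial part of $w'$,
then $|y_w-y_{w'}|\le c\,\epsilon_{k+1}$. Otherwise, let $j$ be the first
position at which the words differ. Then
$|y_w-y_{w'}|\le c\,\epsilon_j\le c\,\delta_j^\theta$, while $Q_w$ and $Q_{w'}$
are at distance at least $\delta_j$. In both cases,
$$
  |f(x)-f(x')|\le c\,(\|x-x'\|+\delta_{k-2})^\theta.
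$$
Since $\theta>\gamma$, (\ref{eq:scales}) gives
$\delta_{k-2}^\theta\le c(\delta_k/\lambda_k)^\gamma$ for finite $k$. Hence
\begin{equation}\label{in:holder}
  |f(x)-f(x')|\le c\,\|x-x'\|^\gamma
\end{equation}
if $k=\infty$ or $\|x-x'\|\ge\delta_k/\lambda_k$. In the remaining case (S)
applies. On the segments containing $x$ and $x'$, the Lipschitz constant of $f$
is at most $c\,\epsilon_{k-1}\lambda_k/\delta_k$, so
$$
  |f(x)-f(x')|\le c\,\lambda_k^2\epsilon_{k-1}\frac{\|x-x'\|}{\delta_k}
  \le c\,\lambda_k^2\epsilon_{k-1}\delta_k^{-\gamma}\|x-x'\|^\gamma.
$$
The last coefficient is bounded in $k$, because $\gamma m/n<1$. Thus
(\ref{in:holder}) holds on all of $Z_0$.

Apart from the finitely many segments of levels $1$ and $2$, the set $Z_0$ lies
in $\R^n_+$. It is therefore contained in the union of $\R^n_+$ and finitely
many two-dimensional subspaces, which is a closed cone different from $\R^n$.
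Choose a closed ray $R$ from the origin that is not contained in this cone. The
ratio $(\|x\|+\|x'\|)/\|x-x'\|$ is then bounded for $x\in Z_0$ and
$x'\in R\setminus\{0\}$. Put $Z=Z_0\cup R$, and $f(x)=f_\varnothing-\|x\|\one$
on $R$. With $\omega(s)=s^\gamma+s$, there is $L>0$ such that
\begin{equation}\label{in:omega}
  |f(x)-f(x')|\le L\,\omega(\|x-x'\|),\quad\forall x,x'\in Z.
\end{equation}

\smallskip
\emph{Step 6: descent within $Z$.} From each point of $Z\setminus P$ one can
move forward along some $\Gamma_w$ or along $R$. On $R$, all components of $f$
decrease at rate $1$. On a segment of level $k$, by (\ref{in:drop}), they
decrease at a rate at least $\tau_{k+1}/(c\,\delta_{k-2})$. Since $m>n$, this
quantity tends to $+\infty$ with $k$. So all these rates have a positive lower
bound.

Now let $w=(a_1,a_2,\dots)$ be an infinite word, and fix $j$. Let $v\in E$ have
components $v_j=1$ and $v_i=-1/m$ for $i\ne j$. For each $k$, choose
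$a\in\mathcal A_k$ within $\tau_k$ of $a_k+\epsilon_kv$, and put
$w_k=(a_1,\dots,a_{k-1},a)$. For $i\ne j$,
$$
  f_i(q_{w_k})-f_i(z_w)\le-\frac{\epsilon_k}{m}+\sigma_k\epsilon_k+3\tau_k
  +\sum_{l>k}\epsilon_l\le-\frac{\epsilon_k}{2m}+o(\epsilon_k),
$$
whereas $\|q_{w_k}-z_w\|\le c\,\delta_{k-1}=o(\epsilon_k)$. Therefore any
extension $h$ of $f$ satisfies $\slo{h_{-j}}{z_w}=+\infty$.

\smallskip
\emph{Step 7: extension.} Write $d(x)=\dist{x}{Z}$ and define
$$
  h_i(x)=\inf_{z\in Z}\bigl[f_i(z)+L\,\omega(\|x-z\|)\bigr]+2L\,\omega(d(x)).
$$
The first term is McShane's extension \cite{McSh34}. Since $\omega$ is
increasing and subadditive, (\ref{in:omega}) shows that $h=f$ on $Z$ and that
$h$ has modulus of continuity $3L\omega$. In particular, $h$ is locally
$\gamma$-H\"older. If $\pi(x)$ is a point of $Z$ nearest to $x$, the infimum is
at least $f_i(\pi(x))-L\omega(d(x))$. Hence
\begin{equation}\label{in:above}
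  h(x)\ge f(\pi(x)).
\end{equation}

Let $x\notin Z$ and $d=d(x)$. For $0<s<d$, let $x_s$ be the point of
$[x,\pi(x)]$ at distance $s$ from $x$, so that $d(x_s)=d-s$. Every $z\in Z$
satisfies $\|x-z\|\ge d$, so concavity of $\omega$ gives
$$
  \omega(\|x_s-z\|)-\omega(\|x-z\|)\le\omega(d)-\omega(d-s).
$$
It follows that $h_i(x_s)-h_i(x)\le-L[\omega(d)-\omega(d-s)]\le-Ls$ for every
$i$. Thus $\slo{h}{x}\ge L$ outside $Z$. Together with Step 6, this proves (i).

Finally, let $\bar x=z_{(0,0,\dots)}$, so that $h(\bar x)=0$. All letters lie in
$E$. Hence $\sum_if_i\ge0$ on $Z$, except possibly on $R$ and on the segments of
level $1$. These form a closed set not containing $\bar x$, which $\pi(x)$
avoids when $x$ is near $\bar x$. Assertion (ii) now follows from
(\ref{in:above}).
\end{proof}

\begin{theorem}[Exact Helly numbers]\label{thm:exact}
The Helly numbers of metric increase are those displayed in {\rm(\ref{table})}.
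They do not change if one considers only $U=\R^n$ and finite systems of scalar
inequalities.
\end{theorem}

\begin{proof}
For $\gamma<1$ one has $\lceil n/\gamma\rceil\ge n+1$, so all the finite upper
bounds are contained in Theorem \ref{thm:helly}. Example \ref{ex:scalar} gives
the lower bound $n+1$, and Example \ref{ex:lsc} settles the l.s.c.\ class for
$n\ge2$. Let $n\ge3$, $\gamma<1$ and $m=\lceil n/\gamma\rceil-1$. Then $m\ge n$
and $\gamma<n/m$. The lower bound $m+1$ comes from Example \ref{ex:scalar} if
$m=n$, and from Theorem \ref{thm:ex} if $m>n$. Letting $\gamma\to0^+$ settles
the continuous class. All the examples used are finite scalar systems on
$\R^n$.
\end{proof}


\section{Applications to optimization}

\subsection{Solvability and error bounds}

The error bounds in \cite[Theorems 4.2 and 4.3]{Uder19} assume metric increase
of the whole constraint mapping. Estimates of the same form can now be obtained
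from small subsystems, with no loss in the constant. Let
$\phi(x)=\sup_{t\in T}\exc{F_t(x)}{C_t}$.

\begin{theorem}[Error bound from subsystems]\label{thm:erbo}
With reference to {\rm(SGE)}, suppose that:

(i) $\Sys$ and $k$ satisfy one of the hypotheses of Theorem \ref{thm:helly};

(ii) $1<a<\inf_{\#S\le k}\incr{\Sys_S}{U}$;

(iii) $\phi(x)<+\infty$ and $\ball{x}{\phi(x)/(a-1)}\subset U$.

\noindent Then {\rm(SGE)} has a solution $u$ with
$\|u-x\|\le\phi(x)/(a-1)$.
\end{theorem}

\begin{proof}
One may assume $\phi(x)>0$. Apply Theorem \ref{thm:helly}, and then Proposition
\ref{pro:scal}(b) with $\alpha=a-1$ and $r=\phi(x)/\alpha$. This gives
$u\in\ball{x}{r}$ such that
$$
  F_t(u)+\phi(x)\Uball\subseteq\Phi_t(x)\subseteq\ball{C_t}{\phi(x)},
  \quad\forall t\in T.
$$
By \cite[Lemma 2.1]{Uder19}, $\exc{\ball{y}{\rho}}{C_t}=\dist{y}{C_t}+\rho$ for
all $y\notin C_t$ and $\rho>0$. So no point of $F_t(u)$ lies outside $C_t$.
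\end{proof}

\subsection{Reduction to polyhedral cones}

Consider a single mapping $F:\R^n\rightrightarrows\Y$. Write
${\rm inc}_C(F;U)$ for its exact bound of metric $C$-increase on $U$. Let $C^*$
be the cone of continuous linear functionals that are nonnegative on $C$.

\begin{theorem}[Polyhedral reduction]
Suppose that:

(i) $F$ is locally Lipschitz;

(ii) $F(x)+C$ is convex for every $x$.

\noindent Then ${\rm inc}_C(F;U)=\inf_K{\rm inc}_K(F;U)$, where $K$ ranges over
the cones
$$
  K=\{y\in\Y:\ \langle y_i^*,y\rangle\ge0,\ i=0,\dots,n\},
  \qquad y_0^*,\dots,y_n^*\in C^*.
$$
\end{theorem}

\begin{proof}
Enlarging the cone weakens (\ref{in:def}), which gives the inequality $\le$.
Conversely, let $1<1+\alpha<\inf_K{\rm inc}_K(F;U)$. Consider the system
$(F,H_{y^*})_{y^*\in C^*}$, where $H_{y^*}=\{y:\ \langle y^*,y\rangle\ge0\}$. A
subsystem with at most $n+1$ members has exact bound at least
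${\rm inc}_K(F;U)$, with $K$ the intersection of its cones. By Theorem
\ref{thm:helly} and Proposition \ref{pro:scal}, every ball
$\ball{x}{r}\subset U$ contains a point $u$ such that
$$
  F(u)+\alpha r\Uball\subseteq\bigcap_{y^*\in C^*}\cl(F(x)+H_{y^*})
  =\cl(F(x)+C).
$$
The equality follows from (ii) by separation. Hence
${\rm inc}_C(F;U)\ge1+\alpha$.
\end{proof}

Hypothesis (ii) concerns the individual values of $F$, and is automatic for
single-valued mappings. No concavity or convexity in $x$ is required.

\subsection{Lagrangians with few nonzero multipliers}

Let $\partial$ denote the limiting subdifferential. Let $\Delta$ be the unit
simplex of $\R^N$, and let $\Delta_{n+1}$ be the set of its elements with at
most $n+1$ nonzero components.

\begin{theorem}[Carath\'eodory theorem for Lagrangians]\label{thm:cara}
If $h:\R^n\to\R^N$ is Lipschitz near $\bar x$, then
$$
  \bigcup_{\lambda\in\Delta}\partial\Bigl(\sum_i\lambda_ih_i\Bigr)(\bar x)
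  =\bigcup_{\lambda\in\Delta_{n+1}}
  \partial\Bigl(\sum_i\lambda_ih_i\Bigr)(\bar x).
$$
\end{theorem}

\begin{proof}
Two standard facts are used \cite[Theorem 9.43 and Proposition 9.24]{RocWet98}.
The first is Mordukhovich's criterion: a mapping between finite-dimensional
spaces with locally closed graph is open at a linear rate around a point of
its graph if and only if its limiting coderivative $D^*$ there has trivial
kernel. The second is the formula
$D^*h(\bar x)(\lambda)=\partial\langle\lambda,h\rangle(\bar x)$ for Lipschitz
$h$.

Let $G(x)=h(x)+\R^N_+$. The parametrization $(x,p)\mapsto(x,h(x)+p)$ of its
graph is locally bi-Lipschitz. So $(\xi,-\lambda)$ is a Fr\'echet normal to the
graph of $G$ at $(x,h(x)+p)$ exactly when $\lambda\ge0$,
$\langle\lambda,p\rangle=0$, and $(\xi,-\lambda)$ is a Fr\'echet normal to the
graph of $h$ at $(x,h(x))$. Passing to limits, one finds that
$D^*G(\bar x,h(\bar x))(\lambda)$ equals
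$\partial\langle\lambda,h\rangle(\bar x)$ if $\lambda\ge0$, and is empty
otherwise.

Openness of $G$ at a linear rate around $(\bar x,h(\bar x))$ means that, for
some $\alpha>0$, every small ball $\ball{x}{r}$ near $\bar x$ contains a point
$u$ with $h(u)\le h(x)-\alpha r\one$. By Lemma \ref{lem:decr}(i) and the
criterion,
\begin{equation}\label{eq:crit}
  0\notin\bigcup_{\lambda\in\Delta}\partial\langle\lambda,h\rangle(\bar x)
  \quad\Longleftrightarrow\quad
  \slo{h}{\cdot}\hbox{ is bounded away from $0$ near $\bar x$.}
\end{equation}

Now let $\xi$ lie outside the union over $\Delta_{n+1}$. Subtracting
$\langle\xi,\cdot\rangle$ from every $h_i$, one may assume $\xi=0$. Apply
(\ref{eq:crit}) to the finitely many subfamilies of at most $n+1$ components.
Their common slopes have one positive lower bound on one neighbourhood of
$\bar x$. By Proposition \ref{pro:helly}(ii), with $\gamma=1$, the same bound
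holds for $h$. By (\ref{eq:crit}) again, $0$ lies outside the union over
$\Delta$. The other inclusion is trivial.
\end{proof}

For smooth $h$, this is Carath\'eodory's theorem for the gradients. For
Lipschitz $h$, the sum rule followed by Carath\'eodory's theorem only places a
subgradient in $\sum_i\lambda_i\partial h_i(\bar x)$ for some
$\lambda\in\Delta_{n+1}$. That set can be strictly larger than the
subdifferential of the sum, as happens at the origin for $h_1=-h_2=\|\cdot\|$
with equal weights.

As a consequence, let $\bar x$ be a local solution of
$$
  \min h_1(x)\quad\hbox{subject to}\quad h_i(x)\le0,\quad i=2,\dots,N,
$$
with locally Lipschitz data. The objective and the active constraints have
common slope zero at $\bar x$. By (\ref{eq:crit}) and Theorem \ref{thm:cara},
there is $\lambda\in\Delta_{n+1}$ such that
$$
  0\in\partial\Bigl(\sum_i\lambda_ih_i\Bigr)(\bar x),\qquad
  \lambda_ih_i(\bar x)=0,\quad i=2,\dots,N.
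$$
Thus, for inequality constraints, the known Fritz John condition in Lagrangian
form (see \cite[Theorem 8.2]{Ioff15}) always holds with at most $n+1$ nonzero
multipliers.


\end{document}
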